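# Planning with Robust RTDP: Sharp Convergence Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust *Real-Time Dynamic Programming* (RTDP) plans in Stochastic Shortest Path problems (SSPs) whose transition probabilities are uncertain. Its known guarantees are asymptotic. This paper gives convergence rates for finite SSPs with positive costs, finite worst-case values, an admissible heuristic, and uncertainty that is independent across state-action pairs. The bounds depend on the size of the state space only through the total error of the heuristic.

Suppose that costs are at least 1, that optimal values are at most $B$, and that the upper ends of each action's probability intervals sum to at most $1+\eta$. After a small change to the way next states are drawn, the error at the start state after $N$ backups is $N^{-1/r^*+o(1)}$, where
$$r^*=\max\Big\{1,\ \frac{\ln(1+\eta/\gamma)}{\ln(1/\gamma)}\Big\},\qquad \gamma=1-\frac1B .$$
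In the worst case over such problems with bounded total heuristic error, no planner has a better exponent.

# 1 Introduction

Heuristic search is used in decision-theoretic planning when a Markov Decision Problem has too many states to be swept even once. RTDP [Barto *et al.*, 1995] is the basic example: it simulates a greedy policy and updates only the states it meets. When the model is uncertain, one wants a plan that is good under the worst model. Buffet and Aberdeen [2005] adapted RTDP to this goal. Their *robust RTDP* computes its updates under a worst model and simulates under a fixed model $m_d$ that forbids no possible transition. Their main theorem asserts convergence with probability one.

That theorem leaves two questions open: how many trials are needed, and how the simulation should be chosen. Later work has dealt with

- the speed of RTDP when the model is certain [Bonet and Geffner, 2003; Strehl *et al.*, 2006; Efroni *et al.*, 2019], where the best bounds on the number of inaccurate trials grow as $1/\epsilon$,
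- RTDP with more general imprecise probabilities and other sampling rules, again with convergence in the limit [Delgado *et al.*, 2016],
- robust value iteration with stopping criteria, which works on the whole state space [Meggendorfer *et al.*, 2025; Heck *et al.*, 2026], and
- robust tree search with a finite look-ahead [Dam *et al.*, 2026; Massas and Indelman, 2026].

We know of no convergence rate for robust RTDP. The bounds for certain models compare the error with the updates expected along a simulated path. This comparison fails in the robust case, because the opponent may steer towards states that the simulation rarely sees.

Our aim is to determine the rate. Throughout, costs are positive, worst-case values are finite, the heuristic is admissible, and state-action pairs have independent uncertainty sets. We prove the following.

- With a fixed simulation model, the error after $n$ trials is $O(n^{-1/r})$. The exponent $r$ is an explicit function of the value bound $B$ and of the mismatch between $m_d$ and the other models, and it cannot be improved in these terms (Theorem 1).
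- With a simulation *tilted* by the current values, the exponent depends only on $B$ and on the width of the uncertainty sets (Theorem 2).
- For problems with bounded total heuristic error, no planner improves on the tilted exponent in the worst case, whatever its memory and computing time (Theorems 3 and 4).

For intervals, the exponent of the certain case is thus retained exactly when $\eta\le 1/B$. We also correct a point of the original theorem concerning tied optimal actions.

Section 2 sets up the problem. Section 3 gives the results and Section 4 illustrates them, before a discussion and conclusion. The longer proofs are in the appendices.

# 2 Background

## 2.1 Uncertain Stochastic Shortest Path Problems

An uncertain SSP has a finite set of **states** $S$, a start state $s_0$, a set of **goals** $G\subseteq S$ where the process stops, and finitely many **actions** in each other state. Each pair $(s,a)$ has a nonempty compact convex set $\mathcal M_s^a$ of next-state distributions, its **local models**. The problem is **interval-based** if each $\mathcal M_s^a$ consists of the distributions with $p^{\min}\le p\le p^{\max}$. **Costs** are positive, and we choose the unit so that $c(s,a,s')\ge1$.

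After each action, an opponent who sees the history picks a local model. Let $J^*(s)$ be the least expected total cost that the controller can guarantee from $s$. We assume that it is finite, and fix $B>1$ with
$$J^*\le B,\qquad\text{and put}\qquad \gamma=1-1/B .$$
For interval-based problems, finiteness holds as soon as one stationary policy is proper under every model. The opponent of that policy faces a finite SSP in which all policies are proper [Bertsekas and Tsitsiklis, 1996]. There is no discounting, and other policies may loop forever.

All value functions below vanish on $G$. We write $p\cdot f=\sum_{s'}p(s')f(s')$ and
$$Q_J(s,a)=\max_{p\in\mathcal M_s^a}\sum_{s'}p(s')\,[c(s,a,s')+J(s')],\qquad Q^*=Q_{J^*}.$$
Then $J^*(s)=\min_aQ^*(s,a)$. Actions attaining this minimum are **optimal**, and any stationary policy made of them guarantees $J^*$.[^1]

[^1]: Value iteration from zero computes the finite-horizon values. They increase to a limit which is at most $J^*$, and which is a fixed point by continuity. A policy that is greedy for a nonnegative fixed point costs at most that fixed point against any opponent. So the limit is $J^*$.

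## 2.2 Robust RTDP

The table $J$ is initialized with a heuristic $h$ such that $1\le h\le J^*$ outside $G$. Its **total error** is
$$\Delta=\sum_{s\notin G}\big(J^*(s)-h(s)\big).$$
Algorithm 1 leaves the **simulator** open. A simulator supplies at each step a sub-probability vector $q$ on $S\setminus G$, whose missing mass ends the trial. In [Buffet and Aberdeen, 2005], $q$ is the local model of $m_d$ restricted to $S\setminus G$. Trials may start in any non-goal states, chosen in view of the past.

**Algorithm 1** A trial of robust RTDP

```
TRIAL(s: state)
loop
  a    ← an action minimizing Q_J(s, a)
  q    ← SIMULATOR(s, a, J)
  J(s) ← max{ J(s), Q_J(s, a) }
  s    ← s' with probability q(s'); with the remaining probability, return
end loop
```

The maximum keeps the table nondecreasing, a property on which the original analysis also relies. It has no effect when $h$ is *consistent*, that is, when $h(s)\le\min_aQ_h(s,a)$ for all $s\notin G$.

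The requirement $h\ge1$ is a normalization. To cover $h=0$, for instance, add 1 to $h$ outside $G$ and to the cost of each transition into $G$. All values, and $B$, shift by 1, and the run with $m_d$ is unchanged.

Steps are numbered $t=0,1,\dots$ across trials. Step $t$ uses the state $s_t$, the action $a_t$ and the vector $q_t$, and turns $J_t$ into $J_{t+1}$. We write $j_t=J_{t+1}(s_t)$ for the new value. Since $Q_J$ is monotone in $J$, induction gives $h\le J_t\le J_{t+1}\le J^*$. Since costs are at least 1,
$$p\cdot J_t\ \le\ j_t-1\ \le\ \gamma j_t\qquad\text{for all }p\in\mathcal M_{s_t}^{a_t}.\tag{1}$$

## 2.3 Measuring Convergence

**Values and Actions —** Step $t$ is **$\epsilon$-wrong** if $Q^*(s_t,a_t)>(1+\epsilon)j_t$. We always have $j_t\le J^*(s_t)\le Q^*(s_t,a_t)$. So at any other step, both the value and the action are within a factor $1+\epsilon$ of optimal.

Let $e_n(s)$ be the relative error $J^*(s)/J(s)-1$ at the end of the $n$-th trial that visits $s$. It is 0 if there is no such trial.

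**Worst-Case Cost —** To *execute* the controller is to run the greedy choices and updates of Algorithm 1 until a goal is reached, with transitions governed by the opponent. Let $x_n$ be the start state of trial $n$. Let $W_n$ be the worst-case expected cost of an execution from $x_n$, using the table available when that trial starts. In statements about $W_n$, ties between actions are broken by a fixed order. Elsewhere they may be broken arbitrarily.

**Definition 1.** The algorithm *converges with exponent $r$ and constant $K$* if the following four statements hold.

(a) For every $\epsilon>0$, the expected number of trials that contain an $\epsilon$-wrong step, over the whole infinite run, is at most $K\epsilon^{-r}$.

(b) For every $s\notin G$ and $n\ge1$, $\ \mathbb E[e_n(s)^r]\le K/n$.

(c) $\sum_{n\ge1}\mathbb E\big[(W_n-J^*(x_n))^r\big]\le 3r(1+\Delta)(2B\Delta)^r$.

(d) With probability one, only optimal actions are used from some time on. Moreover, there is an optimal stationary policy such that $J_t\to J^*$ at every state reachable, under this policy and any model, from a state that starts infinitely many trials.

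If every trial starts at $s_0$, (b) bounds the expected relative error there by $(K/n)^{1/r}$ after $n$ trials.

A state is **relevant** if it can be reached from $s_0$ by optimal actions under some model. When optimal actions are unique, (d) gives convergence on all relevant states, which is the conclusion of the original theorem. Ties are treated in Section 4.3.

# 3 Convergence Rates for Robust RTDP

**A Local Condition —** For certain models, the usual analysis charges each inaccurate trial to a decrease of $\sum_s(J^*(s)-J(s))$ [Bonet and Geffner, 2003; Efroni *et al.*, 2019]. We charge it to a decrease of
$$\sum_{s\notin G}\frac{(J^*(s)-J(s))^r}{J(s)^k}.$$
By (1), the relative error passed back by an update shrinks by a factor $\gamma$, even if the greedy policy is improper. A high enough power of this factor outweighs the mismatch between the simulator and the opponent. Mismatch coefficients themselves are familiar from approximate dynamic programming [Munos, 2007] and from online robust learning [He *et al.*, 2025].

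**Proposition 1.** *Let $r\ge1$ and $0\le k\le r$. Suppose that every trial ends with probability one, and that at every step*
$$\frac{(p\cdot f)^r}{j_t^{\,k}}\ \le\ \sum_{s'\notin G}q_t(s')\,\frac{f(s')^r}{J_t(s')^k}\tag{2}$$
*for all $p\in\mathcal M_{s_t}^{a_t}$ and all $f\ge0$ vanishing on $G$. Then Algorithm 1 converges with exponent $r$ and constant*
$$K=2\sum_{s\notin G}\frac{(J^*(s)-h(s))^r}{h(s)^k}\ \le\ 2\Delta^r .$$

The proof is in Appendix A. To check (2) we use Jensen's inequality with weights $p(s')J(s')$. For $m\ge1$ it reads
$$(p\cdot f)^m\le(p\cdot J)^{m-1}\sum_{s'\notin G}p(s')\frac{f(s')^m}{J(s')^{m-1}}.\tag{3}$$

## 3.1 Robust RTDP with a Fixed Model

Let $m_d$ have local models $q_s^a\in\mathcal M_s^a$. For $\sigma,\Lambda\ge1$, we say that $m_d$ has **mismatch** $(\sigma,\Lambda)$ if
$$(p\cdot f)^\sigma\le\Lambda\;q_s^a\cdot f^\sigma\tag{4}$$
for all pairs $(s,a)$, all $p\in\mathcal M_s^a$ and all $f\ge0$ vanishing on $G$. Two cases are most useful.

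- For $\sigma=1$, one can take for $\Lambda$ the largest ratio $p(s')/q_s^a(s')$. It is finite whenever $m_d$ forbids no possible transition, so every model allowed by the original theorem is covered.
- For $\sigma=2$, one can take for $\Lambda$ the largest value of $\sum_{s'}p(s')^2/q_s^a(s')$, by the Cauchy–Schwarz inequality.

**Theorem 1.** *Consider an uncertain SSP as in Section 2, under the following conditions:*

1. *all costs are at least 1,*
2. *$J^*\le B$,*
3. *$h$ is zero on $G$ and $1\le h\le J^*$ elsewhere, and*
4. *next states are drawn from a model $m_d$ with mismatch $(\sigma,\Lambda)$.*

*Then robust RTDP converges with a constant $K\le2\Delta^r$ and exponent*
$$r=\sigma+\frac{\ln\Lambda}{\ln(1/\gamma)}\ \le\ \sigma+B\ln\Lambda .$$
*For every $B$, $\sigma$ and $\Lambda$, statement (a) is false with any smaller exponent and any constant depending only on these parameters and on a bound on $\Delta$. This is so even for interval-based problems.*

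*Proof.* Simulating with $m_d$ is an execution against one particular opponent. By Lemma 1 in Appendix A, a trial has finite expected cost, so it ends with probability one.

Put $m=r/\sigma$, and $g=f^m/J_t^{m-1}$ outside $G$. By (3) and (1),
$$(p\cdot f)^m/j_t^{\,m-1}\le\gamma^{m-1}\,p\cdot g .$$
Raise this to the power $\sigma$ and apply (4) to $g$:
$$\frac{(p\cdot f)^r}{j_t^{\,r-\sigma}}\le\gamma^{r-\sigma}\Lambda\sum_{s'\notin G}q_t(s')\frac{f(s')^r}{J_t(s')^{r-\sigma}} .$$
The choice of $r$ gives $\gamma^{r-\sigma}\Lambda=1$. Hence (2) holds with $k=r-\sigma$, and Proposition 1 applies. The last claim is proved in Section 4.1. □

For a certain model, $\sigma=\Lambda=1$ and the bound in (a) is $2\Delta/\epsilon$, as in the classical results. In general, the models allowed by the original theorem can have arbitrarily bad exponents.

## 3.2 Tilted Robust RTDP

Nothing in (2) requires the simulator to be a possible model. *Tilted* robust RTDP differs from robust RTDP in two ways:

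- after each update, the trial ends with a fixed probability $\delta\in(0,1)$, and
- otherwise the next state is drawn in proportion to $v(s')J_t(s')$, for a vector $v$ derived from the local models.

That is,
$$q_t(s')=(1-\delta)\,\frac{v(s')J_t(s')}{v\cdot J_t},\tag{5}$$
with $q_t=0$ if $v\cdot J_t=0$. A trial makes at most $1/\delta$ backups on average.

Weighting transitions by values is a classical device of importance sampling [Kollman *et al.*, 1999]. Bounded RTDP weights them by the gap between two value bounds [McMahan *et al.*, 2005]. Here no upper bound is stored.

**Upper Probabilities —** The simplest choice is $v=p^{\max}$, where $p^{\max}(s')$ bounds $p(s')$ over $\mathcal M_s^a$. For intervals this vector is part of the input.

**Widths —** A finer choice takes the shape of the uncertainty into account. Let $r>1$ and $\alpha=r/(r-1)$. For a compact set $\mathcal U$ of distributions, let $\mathcal V_r(\mathcal U)$ be the set of vectors
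$$v(y)=\Big(\sum_iw_i\,p_i(y)^\alpha\Big)^{1/\alpha},$$
where $(w_i)$ is a probability vector on finitely many $p_i\in\mathcal U$. The vectors $v^\alpha$ form the convex hull of a compact set, so $\mathcal V_r(\mathcal U)$ is compact. The **$r$-width** of $\mathcal U$ is
$$\eta_r(\mathcal U)=\max_{v\in\mathcal V_r(\mathcal U)}\sum_yv(y)-1 .$$
It is zero for a certain transition. In information theory, $r\ln(1+\eta_r)$ is the Rényi capacity of order $\alpha$ of the channel whose inputs are the models in $\mathcal U$ [Sibson, 1969; Csiszár, 1995].

**Theorem 2.** *Under conditions 1–3 of Theorem 1, tilted robust RTDP converges with exponent $r$ and constant*
$$K=2\sum_{s\notin G}\Big(\frac{J^*(s)}{h(s)}-1\Big)^r\le2\Delta^r$$
*in each of the following cases:*

1. *$v=p^{\max}$, every pair $(s,a)$ has $\sum_{s'}p^{\max}(s')\le1+\eta$, and $r\ge1$ satisfies $\gamma^{r-1}(\gamma+\eta)\le1-\delta$;*
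2. *$r>1$, $v$ maximizes $v\cdot J_t$ over $\mathcal V_r(\mathcal M_{s_t}^{a_t})$, and every pair has $\eta_r(\mathcal M_s^a)\le1/B-\delta$.*

*Proof.* (Details in Appendix B.) Trials end because $\delta>0$. In each case we verify (2) with $k=r$. The first case follows from (3). The second follows from the optimality condition for $v$ and Hölder's inequality. □

In the first case the algorithm needs to know none of $B$, $r$ and $\Delta$. The second case says that exponent $r$ is attained whenever $B\eta_r<1$ for all pairs.

## 3.3 Limits of Arbitrary Planners

A **planner** is given the whole problem and the heuristic, except that it learns the costs of a state's actions only by *expanding* that state. It may expand any states, adaptively and at random, and it has unlimited memory and time. A backup or a simulator call requires at most one expansion.

The planner returns an estimate $\hat J$ and an action $\hat a$. Its **value error** is $|\hat J-J^*(s_0)|$, and its **decision error** is $Q^*(s_0,\hat a)-J^*(s_0)$.

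We call the rate $N^{-1/r}$ **achievable** on a class of problems if, with $N$ expansions, some planner keeps both errors in $O(N^{-1/r})$ with probability at least $3/4$, uniformly over the class. Whenever Theorem 2 applies and $\Delta$ is bounded, tilted robust RTDP achieves this rate with $N$ backups (Lemma 4).

The next result shows that the condition $B\eta_r<1$ is sharp, whatever the shape of the uncertain part of a transition. An action is *governed by* $\mathcal U$ if its outcome has an arbitrary distribution in $\mathcal U$ and determines the next state. Several outcomes may lead to the same state. By Minkowski's inequality, this does not increase the width.

**Theorem 3.** *Let $r>1$ and $H>1$. Let $\mathcal U$ be a compact convex set of distributions on $\{0,1,\dots,b\}$, all giving probability $1/H$ to outcome 0, and suppose that $H\eta_r(\mathcal U)>1$. Then there is $\theta<1/r$ such that, for every $\Delta_0>0$, the following holds with some $c_0>0$.*

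*For every $N\ge1$ and every planner making at most $N$ expansions, there is a problem such that:*

1. *it has $O(N)$ states, and each uncertain action is governed by $\mathcal U$,*
2. *costs are at least 1 and $J^*\le H+\Delta_0$,*
3. *the heuristic is admissible and consistent, with $\Delta\le\Delta_0$, and*
4. *the value error is at least $c_0N^{-\theta}$ with probability at least $1/3$.*

*The same holds with the decision error in place of the value error.*

*Proof.* (Details in Appendix C.) By choosing models, the opponent sends a message through a noisy channel, and we let the states decode it. If $H\eta_r>1$, there is a block code with $M$ messages, each received with probability at least $\rho$, such that $M\rho^r>1$. A tree of $\ell$ levels of such blocks lets the opponent reach any one of $M^\ell$ leaves with probability at least $\rho^\ell$. An extra cost hidden at one leaf adds only a bounded amount to $\Delta$. Yet a planner is unlikely to find it without expanding a constant fraction of the leaves. □

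For intervals, the two sides give the exponent in closed form.

**Theorem 4.** *Fix $B>1$, $\eta\ge0$ and $\Delta_0>0$. Consider all interval-based problems, with any number of states and successors, that satisfy conditions 1–3 of Theorem 1, have $\Delta\le\Delta_0$, and have $\sum_{s'}p^{\max}(s')\le1+\eta$ for every pair. Let*
$$r^*=\max\Big\{1,\ \frac{\ln(1+\eta/\gamma)}{\ln(1/\gamma)}\Big\}.$$

1. *If $r>r^*$, tilted robust RTDP with $v=p^{\max}$ and a suitable $\delta$ achieves the rate $N^{-1/r}$.*
2. *If $0<r<r^*$, no planner achieves the rate $N^{-1/r}$.*

The proof is in Appendix C.3. Note that $r^*=1$ exactly when $\eta\le1/B$. For $B=100$, the best exponent is 1 up to $\eta=0.01$, and it is about 4.9 at $\eta=0.05$.

# 4 Examples

## 4.1 Chain

This example proves the last claim of Theorem 1. Fix $B$, $\sigma$ and $\Lambda$, and let $r$ be as in that theorem.

The non-goal states are $z_0,\dots,z_T$, each with one action, and trials start at $z_0$. For $i<T$, the action costs 1. It leads to $z_{i+1}$ with a probability in $[0,\gamma]$, and to the goal otherwise. State $z_T$ leads to the goal at cost $B$. Since $1+\gamma B=B$, we have $J^*=B$ along the chain.

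Let $m_d$ move forward with probability $\gamma^r$. Its mismatch is $(\sigma,\Lambda)$, because $\gamma^\sigma=\Lambda\gamma^r$. Take
$$h(z_i)=B-(B-1)\gamma^{T-i}.$$
Then $1\le h\le J^*$, and $\Delta\le B^2$ for every $T$.

Since $1+\gamma h(z_{i+1})=h(z_i)$, the table does not change until $z_T$ is visited. This takes $\gamma^{-rT}$ trials on average. The first step of each of these trials is $\epsilon$-wrong for $\epsilon=\gamma^{T+1}$. So at least $(\gamma/\epsilon)^r$ trials contain an $\epsilon$-wrong step on average. Letting $T\to\infty$ rules out any smaller exponent.

## 4.2 Intervals from Statistics

Suppose that each pair is sampled $n_0$ times and shows at most $b$ successors, with frequencies $\hat p$. As in [Buffet and Aberdeen, 2005], take intervals of radius $z\sqrt{\hat p(1-\hat p)/n_0}$ around them. Every local model then satisfies
$$\sum_{s'}\frac{p(s')^2}{\hat p(s')}=1+\sum_{s'}\frac{(p(s')-\hat p(s'))^2}{\hat p(s')}\le1+\frac{z^2(b-1)}{n_0},$$
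where the sums run over the observed successors. With $m_d=\hat p$ and $\sigma=2$, Theorem 1 gives
$$r\le2+\frac{Bz^2(b-1)}{n_0}.$$
Thus a number of samples linear in $B$ keeps the exponent bounded, although the intervals shrink only as $n_0^{-1/2}$.

## 4.3 Tied Actions

Theorem 1 of [Buffet and Aberdeen, 2005] claims convergence on all relevant states. This can fail when optimal actions are tied, as the following problem shows.

- In $s_0$, action $a_1$ costs 1. It reaches the goal with probability $1/4$ and stays in $s_0$ otherwise.
- In $s_0$, action $a_2$ leads to the goal at cost 4 or to a state $u$ at cost 1. Both intervals are $[0,1]$.
- State $u$ leads to the goal at cost 2.

Both actions have $Q^*=4$, so $u$ is relevant. Start all trials at $s_0$, with $h=0$ or $h=1$ outside the goal. At all times
$$Q_J(s_0,a_1)=1+\tfrac34J(s_0)<4=Q_J(s_0,a_2).$$
Hence $a_2$ is never greedy and $J(u)$ is never corrected. This is why statement (d) speaks of one optimal policy.

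The stronger conclusion can be recovered, since our bounds allow arbitrary start states. Start odd trials at $s_0$, and even trials at the end of a random walk from $s_0$ that makes no update. In state $s$ the walk stops with probability $1/2$. Otherwise it picks uniformly an action with $Q_J(s,a)\le J(s)+1$, then a possible non-goal successor. It stops if no such choice exists.

Take a path of optimal actions from $s_0$, and suppose that $J_t\to J^*$ on its first $i$ states. As $Q_{J_t}\le Q^*$, the actions of the path at these states are eventually always eligible. The next state then starts infinitely many trials with probability one, and its value converges by (b). By induction, $J_t\to J^*$ on all relevant states.

# 5 Discussion and Conclusion

The bounds matter most when the state space is large and the heuristic is informative. With an uninformed heuristic, $K$ grows with the number of states. When the budget allows repeated sweeps of the state space, robust value iteration may be preferable. The hard problems of Theorem 3 have only $O(N)$ states, so the lower bound applies up to budgets comparable to one sweep.

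The upper and lower bounds agree in their exponents. We have not matched their constants, and we do not settle the boundary case $B\eta_r=1$. Since $K$ involves $J^*$, the bounds give a stopping rule only if the error of the heuristic can be bounded in advance. Zero costs and dependent uncertainty sets are not treated.

The second simulator of Theorem 2 solves a concave maximization problem in $v^\alpha$ at each step, and we have not counted its cost. The first takes one pass over the successors.

**Conclusion —** Under positive costs, finite worst-case values, an admissible heuristic and independent local models, robust RTDP has finite-time guarantees on its values, its actions and its worst-case cost. The exponent depends on the simulation. For interval-based problems, drawing next states in proportion to $p^{\max}(s')J(s')$ comes arbitrarily close to the best worst-case exponent that any planner can have.

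# A Complete Proof of Proposition 1

Let $\mathcal F_t$ be the history up to and including the action and the update of step $t$. Let $d_t=j_t-J_t(s_t)\ge0$, so that $\sum_td_t\le\Delta$. Let $I_t$ indicate that step $t+1$ belongs to the same trial as step $t$.

## A.1 Two Lemmas

The first lemma is the standard telescoping bound of real-time search.

**Lemma 1.** *Execute the controller from a state $s$ with a table $h\le J\le J^*$, against any opponent. Its expected cost is at most $J(s)$ plus twice the expected total increase of the table. In particular it is at most $B+2\Delta$.*

*Proof.* Index the steps of the execution by $t$, and let $c_t$ be the cost paid. Whatever local model is chosen,
$$J_t(s_t)+d_t\ \ge\ \mathbb E[c_t+J_t(s_{t+1})\mid\mathcal F_t]\ \ge\ \mathbb E[c_t+J_{t+1}(s_{t+1})\mid\mathcal F_t]-d_t .$$
The last term accounts for a possible self-loop. Sum over the first $T$ steps, stopping at the goal, and drop the final nonnegative table value. Then let $T\to\infty$. □

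**Lemma 2.** *Suppose that every trial ends with probability one. Let $Y_t$ and $D_t$ be nonnegative, uniformly bounded and $\mathcal F_t$-measurable, with*
$$Y_t\le\mathbb E\big[I_t\,(Y_{t+1}+D_t+D_{t+1})\mid\mathcal F_t\big].\tag{6}$$
*Mark at most one step in each trial, the decision to mark step $t$ being $\mathcal F_t$-measurable. Then*
$$\mathbb E\sum_{t\text{ marked}}Y_t\le2\,\mathbb E\sum_tD_t .$$

*Proof.* Fix $n$. Let $\mu_t$ indicate that $t$ is the marked step of trial $n$. Let $P_t$ indicate that $t$ is this marked step or a later step of trial $n$. Then $P_0=\mu_0$ and $P_{t+1}=P_tI_t+\mu_{t+1}$. Multiplying (6) by $P_t$ and taking expectations gives
$$\mathbb E[P_tY_t]+\mathbb E[\mu_{t+1}Y_{t+1}]\le\mathbb E[P_{t+1}Y_{t+1}]+\mathbb E[P_tI_t(D_t+D_{t+1})].$$
If $P_tI_t=1$, both $t$ and $t+1$ belong to trial $n$. Summing over $t<T$ therefore gives
$$\mathbb E\sum_{t\le T}\mu_tY_t\le\mathbb E[P_TY_T]+2\,\mathbb E\sum_{t\in\text{trial }n}D_t .$$
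Trial $n$ ends and $Y$ is bounded, so $\mathbb E[P_TY_T]\to0$. It remains to sum over $n$. □

## A.2 Values and Actions

For $s\notin G$, put
$$\phi_t(s)=\frac{(J^*(s)-J_t(s))^r}{J_t(s)^k},\qquad D_t=\phi_t(s_t)-\phi_{t+1}(s_t),\qquad Y_t=\frac{(Q^*(s_t,a_t)-j_t)^r}{j_t^{\,k}} .$$
Each $\phi_t(s)$ is nonincreasing in $t$, and step $t$ changes it only for $s=s_t$. Hence $D_t\ge0$ and $\sum_tD_t\le K/2$. Also $Y_t\ge\phi_{t+1}(s_t)$, because $Q^*(s_t,a_t)\ge J^*(s_t)\ge j_t$.

Let $p$ attain the maximum in $Q^*(s_t,a_t)$. Since $j_t\ge\sum_{s'}p(s')[c(s_t,a_t,s')+J_t(s')]$,
$$0\le Q^*(s_t,a_t)-j_t\le p\cdot(J^*-J_t).$$
So (2), with $f=J^*-J_t$, gives $Y_t\le\mathbb E[I_t\,\phi_t(s_{t+1})\mid\mathcal F_t]$. Moreover
$$\phi_t(s_{t+1})\le\phi_{t+2}(s_{t+1})+D_t+D_{t+1}\le Y_{t+1}+D_t+D_{t+1}.$$
This proves (6). As $j_t\ge1$ and $k\le r$, Lemma 2 yields, for any marking,
$$\mathbb E\sum_{t\text{ marked}}\Big(\frac{Q^*(s_t,a_t)}{j_t}-1\Big)^r\le K.\tag{7}$$

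*Statement (a).* Mark the first $\epsilon$-wrong step of each trial. Each mark contributes more than $\epsilon^r$ to the sum in (7).

*Statement (b).* Mark the first visit to $s$ in each trial. The relative error at $s$ never increases. So if at least $n$ trials visit $s$, each of the first $n$ marks contributes at least $e_n(s)^r$. Otherwise $e_n(s)=0$. Thus $n\,\mathbb E[e_n(s)^r]\le K$.

*Statement (d).* There are finitely many pairs $(s,a)$. So for some $\epsilon>0$, every step that uses a non-optimal action is $\epsilon$-wrong. By (a), with probability one such steps occur in finitely many trials, each of them finite.

Let $R$ be the set of states updated infinitely often. Each is visited in infinitely many trials. By (b) and monotonicity, $J_t\to J^*$ on $R$ with probability one.

Suppose that $s'\notin G$ has $p(s')>0$ for some $p\in\mathcal M_s^a$. Taking for $f$ the indicator of $s'$ in (2) gives $q_t(s')\ge p(s')^r/B^k$ whenever $(s_t,a_t)=(s,a)$. By the conditional Borel–Cantelli lemma, with probability one, $s'\in R$ if $(s,a)$ is used infinitely often.

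In each state of $R$, choose an action used there infinitely often. It is optimal. Choose any optimal action elsewhere. The resulting policy is optimal, and it cannot leave $R\cup G$ under any model. Finally, $R$ contains every state that starts infinitely many trials.

## A.3 Worst-Case Cost

*Statement (c).* If $\Delta=0$, the claim follows from Lemma 1, so let $\Delta>0$. Ties are now broken by a fixed order, so the action and the update are functions of the state and the table.

Let $U(s,J)\in[0,\Delta]$ be the supremum, over opponents, of the expected total increase of the table in an execution from $(s,J)$. It is zero on $G$. Put $u_t=U(s_t,J_t)$. Conditioning on the first transition of the execution gives
$$0\le u_t-d_t\le\max_{p\in\mathcal M_{s_t}^{a_t}}p\cdot U(\cdot,J_{t+1}).$$
We apply Lemma 2 again, this time with
$$Y_t=\frac{(u_t-d_t)^r}{j_t^{\,k}},\qquad D_t=r\Delta^{r-1}(1+\Delta)\,d_t .$$
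By (2) with $f=U(\cdot,J_{t+1})$,
$$Y_t\le\mathbb E\big[I_t\,u_{t+1}^r/J_t(s_{t+1})^k\mid\mathcal F_t\big].$$
On $[0,\Delta]\times[1,\infty)$, the partial derivatives of $x^r/y^k$ in $x$ and $y$ are bounded in absolute value by $r\Delta^{r-1}$ and $r\Delta^r$. Also $0\le j_{t+1}-J_t(s_{t+1})\le d_t+d_{t+1}$. Therefore
$$\frac{u_{t+1}^r}{J_t(s_{t+1})^k}\le Y_{t+1}+r\Delta^{r-1}d_{t+1}+r\Delta^r(d_t+d_{t+1})\le Y_{t+1}+D_t+D_{t+1},$$
which proves (6). The same derivative bound gives $u_t^r\le B^r(Y_t+D_t)$.

Mark the first step of each trial. By Lemma 2,
$$\mathbb E\sum_{t\text{ marked}}u_t^r\le3B^r\,\mathbb E\sum_tD_t\le3r(1+\Delta)(B\Delta)^r .$$
If $t$ is the first step of trial $n$, Lemma 1 gives $W_n\le J_t(x_n)+2u_t\le J^*(x_n)+2u_t$. Also $W_n\ge J^*(x_n)$ by the definition of $J^*$. This proves (c), and completes the proof of Proposition 1. □

# B Complete Proof of Theorem 2

Fix a step and a local model $p$, and write $J=J_t$ and $j=j_t$. In both cases $v\cdot J\ge p\cdot J$. So if $v\cdot J=0$, then $p$ is supported on $G$ and (2) is trivial. Otherwise put
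$$\Sigma=\sum_{s'\notin G}\frac{v(s')J(s')}{v\cdot J}\Big(\frac{f(s')}{J(s')}\Big)^r .$$
By (5), condition (2) with $k=r$ reads
$$(p\cdot f/j)^r\le(1-\delta)\,\Sigma.\tag{8}$$

**Upper Probabilities —** The vector $v-p$ is nonnegative and has sum at most $\eta$. By (1), $v\cdot J\le j-1+\eta B$. By (3) with $m=r$, and since $p\le v$,
$$\Big(\frac{p\cdot f}{j}\Big)^r\le\Big(\frac{p\cdot J}{j}\Big)^{r-1}\frac{v\cdot J}{j}\,\Sigma\le F(1/j)\,\Sigma,$$
where
$$F(y)=(1-y)^{r-1}\big(1+(\eta B-1)y\big).$$
The function $\ln F$ is concave on $[0,1)$ and vanishes at 0. It is negative at $1/B$, since $F(1/B)=\gamma^{r-1}(\gamma+\eta)\le1-\delta$. Hence, for $1/B\le y<1$,
$$\ln F(y)\le yB\ln F(1/B)\le\ln(1-\delta).$$
By continuity, $F\le1-\delta$ on $[1/B,1]$. This interval contains $1/j$, so (8) holds.

**Widths —** Write $v^\alpha=\sum_iw_ip_i^\alpha$ and $\bar p=\sum_iw_ip_i$. By Jensen's inequality $v\ge\bar p$. The entries of $v-\bar p$ sum to at most $1/B-\delta$. With (1), this gives
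$$v\cdot J\le(j-1)+(1-\delta B)\le(1-\delta)j.\tag{9}$$

The next step is the usual characterization of a Rényi centre. For $\lambda\in[0,1]$, the vector $v_\lambda=((1-\lambda)v^\alpha+\lambda p^\alpha)^{1/\alpha}$ lies in $\mathcal V_r$, so $v_\lambda\cdot J\le v\cdot J$.

As $\lambda\to0$, entries with $v(s')>0$ change by $O(\lambda)$. A non-goal entry with $v(s')=0<p(s')$ would add a positive multiple of $\lambda^{1/\alpha}$ to $v_\lambda\cdot J$, contradicting maximality. So there is no such entry, and differentiating at $\lambda=0$ gives
$$\sum v(s')J(s')\Big(\frac{p(s')}{v(s')}\Big)^\alpha\le v\cdot J .$$
Here and in the next line, sums run over the non-goal states with $v(s')>0$. Hölder's inequality, with weights $v(s')J(s')$ and exponents $\alpha$ and $r$, now gives
$$p\cdot f=\sum v(s')J(s')\,\frac{p(s')}{v(s')}\,\frac{f(s')}{J(s')}\le(v\cdot J)^{1/\alpha}\big((v\cdot J)\,\Sigma\big)^{1/r}=(v\cdot J)\,\Sigma^{1/r}.$$
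By (9), $(p\cdot f/j)^r\le(1-\delta)^r\Sigma$, which implies (8). □

# C Complete Proofs of Theorems 3 and 4

## C.1 A Code for the Opponent

The following lemma is a form of the coding theorem for rates above capacity [Dueck and Körner, 1979]. We prove it by the classical maximal-code argument [Csiszár and Körner, 2011].

**Lemma 3.** *Under the assumptions of Theorem 3, there are integers $L\ge1$ and $M\ge2$, a number $\rho\in(0,1)$ with $M\rho^r>1$, and disjoint sets $C_1,\dots,C_M\subseteq\{1,\dots,b\}^L$ with the following property. For each $i$, the product of some $L$ models from $\mathcal U$ gives $C_i$ probability at least $\rho$.*

*Proof.* Take $v=(\sum_xw_xp_x^\alpha)^{1/\alpha}$ attaining $\eta_r(\mathcal U)$, with all $w_x>0$. Since $v(0)=1/H$,
$$Z=\sum_{y=1}^bv(y)=1+\eta_r(\mathcal U)-1/H>1 .$$
On the pairs with $y\ge1$ and $p_x(y)>0$, define the probability distribution
$$V(x,y)=w_x\,p_x(y)^\alpha\,v(y)^{1-\alpha}/Z .$$
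For $(X,Y)$ drawn from $V$, and with $\mathsf H$ denoting entropy, put
$$\Gamma(V)=\mathsf H(Y)+(r-1)\,\mathsf H(Y\mid X)+r\,\mathbb E\ln p_X(Y).$$
The law of $Y$ is $v/Z$, so $\mathsf H(Y)=\ln Z-\mathbb E\ln v(Y)$. Gibbs' inequality gives $\mathsf H(X)\le-\mathbb E\ln w_X$, and hence
$$\mathsf H(Y\mid X)\ge\mathsf H(X,Y)+\mathbb E\ln w_X=\ln Z-\alpha\,\mathbb E\ln p_X(Y)+(\alpha-1)\,\mathbb E\ln v(Y).$$
As $(r-1)\alpha=r$ and $(r-1)(\alpha-1)=1$, it follows that $\Gamma(V)\ge r\ln Z>0$. By continuity, we may replace $V$ by a rational distribution with the same support and with $\Gamma(V)>0$.

Let $L$ be a large multiple of its denominator. The *type* of a word is its empirical distribution. Let $\mathcal X$ and $\mathcal Y$ be the sets of words of length $L$ whose types are the two marginals of $V$. The *shell* of $\mathbf x\in\mathcal X$ is the set of $\mathbf y\in\mathcal Y$ such that $(\mathbf x,\mathbf y)$ has joint type $V$. All shells have the same size $\kappa$, and Stirling's formula gives
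$$|\mathcal Y|=e^{L\mathsf H(Y)+o(L)},\qquad\kappa=e^{L\mathsf H(Y\mid X)+o(L)} .$$
Under the models $p_{x_1},\dots,p_{x_L}$, each word in the shell of $\mathbf x$ has probability $e^{L\,\mathbb E\ln p_X(Y)}$.

Build the sets greedily. While some shell has at least half of its words unused, take these unused words as the next set $C_i$. Each $C_i$ then has probability at least
$$\rho=\tfrac12\,\kappa\,e^{L\,\mathbb E\ln p_X(Y)}$$
under the corresponding models, and $0<\rho\le1/2$.

When the process stops, more than half of every shell is used. By symmetry, all words of $\mathcal Y$ lie in the same number of shells, so more than half of $\mathcal Y$ is used. Each $C_i$ has at most $\kappa$ words, so $M\ge|\mathcal Y|/(2\kappa)$. Therefore $M\rho^r\ge e^{L\Gamma(V)-o(L)}>1$ for large $L$. This also forces $M\ge2$. □

## C.2 Proof of Theorem 3

Hiding a payoff at one leaf of a tree is a standard way to prove planning lower bounds [Kearns *et al.*, 2002]. Here the branches are chosen through the code, and the total heuristic error has to stay bounded.

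Take the code of Lemma 3. Let $\ell\ge1$ be the least integer with $M^\ell\ge3N$, and put
$$\theta=\frac{\ln(1/\rho)}{\ln M}<\frac1r,\qquad\beta=\frac{\Delta_0}{1+HLb^L},\qquad g=\frac{\beta\rho^\ell}2 .$$
Since $M^\ell<3MN$, we have $g\ge\frac\beta2(3MN)^{-\theta}$.

**The Base Problem —** A *block* has one state for each word over $\{1,\dots,b\}$ of length less than $L$. It is entered at the empty word, and it has at most $Lb^L$ states. Each of them has one action, of cost 1, governed by $\mathcal U$. Outcome 0 leads to the goal, and any other outcome is appended to the word. When the word reaches length $L$, the process takes exit $i$ if the word is in $C_i$. If it is in no $C_i$, the process moves to a sink state.

Arrange blocks in an $M$-ary tree with $\ell$ levels, whose last exits lead to $M^\ell$ distinct leaves. The leaves and the sink lead to the goal at cost $H$. The start state $s_0$ is the entry of the top block. Besides the action of that block, called `enter`, it has an action `quit`, which leads to the goal at cost $H+g$. There are $O(M^\ell)=O(N)$ states.

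Let $h=H$ outside the goal. The graph is acyclic and $1+(1-1/H)H=H$, so $J^*=h$. In particular `quit` has decision error $g$.

**The Perturbed Problems —** For a leaf $z$, raise its cost to $H+\beta$ and change nothing else. The heuristic stays admissible and consistent, and $J^*\le H+\Delta_0$.

Let $P_z(s)$ be the largest probability with which the opponent can reach $z$ from $s$ when `quit` is not used. Backward induction gives $J^*(s)=H+\beta P_z(s)$ for non-goal $s\ne s_0$, and
$$Q^*(s_0,\texttt{enter})=H+\beta P_z(s_0).$$
The code gives $P_z(s_0)\ge\rho^\ell$, so this $Q$-value is at least $H+2g$. Thus $J^*(s_0)=H+g$, and `enter` has decision error at least $g$.

The heuristic is wrong only at $z$ and in the $\ell$ blocks above $z$. Number these blocks $i=0,1,\dots$ from the leaf upwards. From block $i$, reaching $z$ requires avoiding outcome 0 at least $i$ times. Therefore
$$\Delta\le\beta+\beta Lb^L\sum_{i\ge0}(1-1/H)^i=\Delta_0 .$$

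**The Planner —** Run the planner on the base problem. It expands at most $N$ of at least $3N$ leaves, so some leaf $z$ is expanded with probability at most $1/3$. Run it with the same random choices on the problem perturbed at $z$. With probability at least $2/3$, the two runs are identical.

On that event, the common estimate has value error at least $g/2$ in one of the two problems. Likewise, the common action has decision error at least $g$ in one of them. So for each kind of error, there is one problem on which it is at least $g/2$ with probability at least $1/3$. Take $c_0=\frac\beta4(3M)^{-\theta}$. □

## C.3 Proof of Theorem 4

**Lemma 4.** *Suppose that Theorem 2 applies and that $\Delta\le\Delta_0$, with $\Delta_0>0$. Let $n=\lfloor\delta N/8\rfloor\ge1$. With at most $N$ backups, tilted robust RTDP can return a value and an action whose errors are both at most $B\Delta_0(16/n)^{1/r}$, with probability at least $3/4$.*

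*Proof.* Start all trials at $s_0$. Draw $i$ uniformly from $\{1,\dots,n\}$, and return the value $j_t$ and the action $a_t$ of the first step of trial $i$. Return anything if the budget runs out before that step.

The first $n$ trials make at most $n/\delta\le N/8$ backups on average. So the budget runs out with probability at most $1/8$. Put $\epsilon=\Delta_0(16/n)^{1/r}$. By (a), the chosen step is $\epsilon$-wrong with probability at most $2\Delta_0^r\epsilon^{-r}/n=1/8$. If it is not $\epsilon$-wrong, both errors are at most $\epsilon j_t\le\epsilon B$. □

**Upper Bound —** If $r>r^*$, then $\gamma^{r-1}(\gamma+\eta)=\gamma^r(1+\eta/\gamma)<1$. Apply the first case of Theorem 2 with $\delta=1-\gamma^{r-1}(\gamma+\eta)$, and then Lemma 4.

**Lower Bound When $r^*>1$ —** It suffices to treat $1<r<r^*$, since a smaller $r$ is a stronger demand. Then $\gamma^{-r}<1+\eta/\gamma$. Choose $H\in(1,B)$ so close to $B$ that $\gamma'=1-1/H$ satisfies the same inequality. Then choose positive integers $b'<b$ with
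$$(\gamma')^{-r}<b/b'\le1+\eta/\gamma' .$$
Let $\mathcal U$ be the interval set given by $p(0)=1/H$ and $p(y)\in[0,\gamma'/b']$ for $1\le y\le b$. Its upper ends sum to $1-\gamma'+\gamma'b/b'\le1+\eta$. Merging outcomes gives again an interval set, whose bounds are the sums of the merged bounds.

Let $w$ be uniform over the models that put mass $\gamma'/b'$ on exactly $b'$ of the outcomes $1,\dots,b$. The corresponding vector has $v(y)=(\gamma'/b')(b'/b)^{1/\alpha}$ for $y\ge1$, so
$$\sum_{y\ge1}v(y)=\gamma'\,(b/b')^{1/r}>1 .$$
Hence $H\eta_r(\mathcal U)>1$. Apply Theorem 3 with $\min\{\Delta_0,B-H\}$ in place of $\Delta_0$. Its problems belong to the class of Theorem 4. Since $\theta<1/r$ and $1/3>1/4$, the rate $N^{-1/r}$ is not achievable.

**Lower Bound When $r^*=1$ —** Let $0<r<1$, and fix $H\in(1,B)$. Let $\mathcal U$ contain only the distribution that gives $1/H$ to outcome 0 and $\rho=(1-1/H)/b$ to each of $b$ other outcomes. The singletons form a code with $L=1$ and $M=b$. For large $b$,
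$$M\rho^r=b^{1-r}(1-1/H)^r>1 .$$
Section C.2 uses only the existence of such a code. Applied with $\min\{\Delta_0,B-H\}$ as before, it shows that the rate $N^{-1/r}$ is not achievable. □
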